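# A Dichotomy for Online Decision-Making over Label-Invariant Permutation Polytopes with Reserved Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online decision problems in which decisions are permutations of $n$ items and losses are linear in a representation $\phi$ of polynomial dimension. We classify these problems by computational cost, in the setting where some positions may be reserved for fixed items. The classification covers every $\phi$ that is invariant under relabeling the items and has rational entries with polynomially bounded numerators and denominators. The cost is governed by one parameter, the *width* $\kappa$, which measures how far $\phi$ is from an assignment or matching problem whose costs may depend on the parity of the permutation. After preprocessing $\phi$, online mirror descent attains regret $n^{O(1)}\sqrt T$ in time $n^{O(\kappa+1)}T^{O(1)}$. Conversely, for a suitable choice of reserved positions, any learner with inverse-polynomially small average regret decides satisfiability on $\kappa^{\Omega(1)}$ variables. Thus, if satisfiability on $m$ variables needs circuits of size $2^{m^{\Omega(1)}}$, quasi-polynomial learning is possible exactly when the width is polylogarithmic. If $\phi$ includes the assignment coordinates, no positions need to be reserved.

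## 1 Introduction

In online ranking and scheduling, a learner repeatedly places $n$ items in $n$ positions before it knows the loss. Efficient no-regret algorithms are known for assignment losses [2, 3] and for position-based losses [4]. Rajkumar and Agarwal [1] placed these in one framework, where the loss is linear in an arbitrary low-dimensional representation $\phi$ of the permutation. Their algorithm, low-dimensional online mirror descent (LDOMD), applies to any *permutation polytope* $\mathrm{conv}(\phi(\mathcal S_n))$ whose decomposition and projection steps can be carried out efficiently. This raises the question of which polytopes admit an efficient learner at all.

By the reduction of Kalai and Vempala [5], the question is closely tied to offline optimization. Barvinok and Vershik [6] and Onn [7] studied such polytopes through representation theory. Papadimitriou and Yannakakis [8] showed that finding a cheapest copy of a prescribed spanning tree is NP-hard when the tree is polynomially far from a matching. Closest to our work, Jansen and Marx [9] proved a dichotomy for hereditary classes of unweighted pattern graphs. There, subgraph testing is in randomized polynomial time if deleting boundedly many vertices leaves only isolated vertices and edges, and is NP-hard otherwise.

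In this work, we classify all label-invariant representations of polynomial dimension and polynomially bounded rational entries, allowing reserved positions.[^1] The representation may have numerical weights, interactions among more than two items, and dependence on parity. We show that the tractable cases are built from four ingredients: assignment, matching with few edge types, parity, and a few exceptional positions. If $\phi$ is injective, as in [1], matching drops out, and only the Birkhoff polytope remains, up to parity and exceptional positions.

Our algorithm extends the enumeration and colored matching approach of [9]. The main work is the hardness proof. The Ramsey argument of [9] loses exponentially in the size of the pattern, and does not control numerical weights. We give a structure theorem that loses only polynomially, so running time can be measured in the original $n$.

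Section 2 gives background and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, with two lemmas proved in Appendix A. Section 6 applies the classification to specific losses.

[^1]: Reserved positions play the role that heredity plays in [9]. As in [1], the learner must output a permutation. Learners that may predict outside the decision space, as in [10], are not covered.

## 2 Preliminaries and Background

**Notation.** For $\sigma\in\mathcal S_n$, $\sigma(i)$ is the position of item $i$. Tuples always have distinct entries, and $\sigma$ acts on them entrywise. We fix a constant $c\ge1$. Implicit constants depend only on $c$, and $n$ is large in terms of $c$.

**Problem Setup.** For $U\subseteq[n]$, let
$$\mathcal C_U=\{\sigma\in\mathcal S_n:\ \sigma(p)=p\ \text{ for all } p\notin U\}.$$
Positions outside $U$ are *reserved*. On trial $t$ the learner selects $\sigma^t\in\mathcal C_U$, receives $\ell^t\in[0,1]^d$, and pays $\phi(\sigma^t)\cdot\ell^t$. The loss sequence is fixed in advance. Regret over $T$ trials is measured against the best element of $\mathcal C_U$.

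**Admissible Representations.** We call $\phi:\mathcal S_n\to\mathbb Q^d$ *admissible* if it has the following two properties.

- *Label invariance.* For each $\pi\in\mathcal S_n$, some permutation of the coordinates takes $\phi(\sigma)$ to $\phi(\sigma\circ\pi)$ for all $\sigma$.
- *Polynomial size.* We have $d\le n^c$, and all numerators and denominators are at most $n^c$ in absolute value.

No symmetry among positions is assumed, and $\phi$ need not be injective.

**Lemma 1** (Templates). *Let $\phi$ be admissible and $k=\lceil c\rceil+1$. Each coordinate has the form $w^{\mathrm{sgn}\,\sigma}(\sigma(\mathbf i))$, for a $k$-tuple $\mathbf i$ of items and functions $w^+,w^-$ on $k$-tuples of positions. For every $k$-tuple $\mathbf j$, both $w^{\mathrm{sgn}\,\sigma}(\sigma(\mathbf j))$ and $w^{-\mathrm{sgn}\,\sigma}(\sigma(\mathbf j))$ are also coordinates.*

*Proof.* For $k<n/4$, a subgroup of $\mathcal S_n$ of index at most $\binom nk$ contains all even permutations that fix some $k$ points [11]. The relabelings that preserve a coordinate function form a subgroup of index at most $d\le\binom nk$. The coordinate therefore depends only on $\sigma(\mathbf i)$ and $\mathrm{sgn}\,\sigma$, for some $\mathbf i$. For the last claim, relabel by permutations of both parities that take $\mathbf i$ to $\mathbf j$. ∎

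We fix such a description and call all the functions $w^\pm$ *templates*.

## 3 Width and the Dichotomy

A *skeleton* consists of a set $Z\subseteq[n]$, a family of disjoint ordered pairs of positions outside $Z$, called *couples*, and a coloring of the couples.

Take a template and substitute positions from $Z$ into some of its arguments. This leaves a function of distinct positions $p_1,\dots,p_l\notin Z$. We say that $\phi$ *fits* the skeleton if every such function can be written as
$$u_0+\sum_a u_a(p_a)+\sum_{a\ne b}v_{ab}(p_a,p_b), \tag{1}$$
where

- $v_{ab}(p,q)=0$ unless $(p,q)$ is a couple, and
- for a couple $(p,q)$, the numbers $u_a(p)$, $u_a(q)$ and $v_{ab}(p,q)$ depend only on its color.

The *width* $\kappa=\kappa(\phi)$ is the minimum of $|Z|$ plus the number of colors, over all skeletons that $\phi$ fits.

**Theorem 2** (Dichotomy). *Let $\phi$ be admissible, with width $\kappa$.*

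*(a) Suppose we are given the templates, a skeleton attaining $\kappa$, and a bound $1\le D\le n^{O(1)}$ on the Euclidean diameter of $\phi(\mathcal S_n)$. For every $U$, LDOMD on $\mathcal C_U$ has a randomized implementation with total time $n^{O(\kappa+1)}T^{O(1)}$ and expected regret at most $D\sqrt{dT}+1$.*

*(b) There are constants $b,\delta>0$, depending only on $c$, and a set $U$ with the following property. Suppose that, for some $T$, a randomized circuit of size $\Lambda$ plays $T$ trials on $\mathcal C_U$ with expected regret at most $n^{-b}T$. Then satisfiability of 3-CNF formulas on $\lfloor\kappa^\delta\rfloor$ variables is decided by a circuit of size $(n\Lambda)^{O(1)}$. This holds even if the regret guarantee covers only sequences of standard basis vectors.*

Using circuits allows the learner unlimited preprocessing of $\phi$ and $U$. Call a sequence $(\phi_n)$ *learnable at cost $\Lambda(n)$* if there are constants $a,\theta>0$ such that, for all $n$, $U$ and $T$, a randomized circuit of size $\Lambda(n)T^a$ has expected regret at most $n^aT^{1-\theta}$ on $\mathcal C_U$. Taking $T$ polynomial in $n$ in part (b) gives the following.

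**Corollary 3.** *Let $(\phi_n)$ be admissible for a fixed $c$, with widths $\kappa_n$.*

1. *If $\kappa_n=O(1)$, it is learnable at polynomial cost.*
2. *If $\kappa_n\ge n^{\Omega(1)}$, it is not learnable at polynomial cost unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
3. *Assume that 3-SAT on $m$ variables needs circuits of size $2^{m^{\Omega(1)}}$ for all large $m$. Then $(\phi_n)$ is learnable at quasi-polynomial cost if and only if $\kappa_n\le(\log n)^{O(1)}$. It is learnable at cost $2^{n^{o(1)}}$ if and only if $\kappa_n\le n^{o(1)}$.*

**Corollary 4.** *Let $\phi$ be admissible.*

1. *If $\phi$ is injective, then every loss becomes an assignment loss once the parity and the items on at most $2\kappa$ specified positions are fixed.*
2. *If $\phi$ includes all coordinates $\mathbf 1(\sigma(i)=p)$, then Theorem 2(b) holds with $U=[n]$.*

For part 1, note that exchanging the contents of two couples of one color is an even permutation and leaves $\phi$ unchanged. So for injective $\phi$ all couples have different colors, and we can move them into $Z$. Part 2 is proved with Lemma 6.

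## 4 LDOMD for Small Width

**Lemma 5.** *Given a skeleton attaining $\kappa$ and $\ell\in[-1,1]^d$, one can minimize $\ell\cdot\phi$ over $\mathcal C_U$ to additive error $\xi$, with probability at least $1/2$, in time $n^{O(\kappa+1)}\xi^{-O(1)}$.*

*Proof.* If $n-|Z|<2k+4$, enumerate $\mathcal C_U$. Otherwise, each $v_{ab}(p,q)$ in (1) is a second difference of a template, and each $u_a(p)-u_a(p')$ is a first difference. To see this, choose the auxiliary positions so that they create no further couples. We may therefore take all terms of (1) to be $n^{O(1)}$ in magnitude.

Enumerate the parity and the items on $Z$. A couple with one reserved end acts as a single position. Up to a constant, the loss is now a sum of costs $\omega(i,p)$ for placing item $i$ at a single position $p$, and costs $\omega(i,j,\chi)$ for placing $(i,j)$ on a couple of color $\chi$. Call these placements *edges*. The edge set of a permutation determines it up to exchanging couples of one color, and so determines its parity.

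Shift, scale and round the costs to nonnegative integers of size $(n/\xi)^{O(1)}$. By the isolation lemma [12], a small random perturbation of the rescaled costs makes the cheapest edge set of the required parity unique with probability at least $1/2$.

Define a symmetric matrix $A^+$ and a skew-symmetric matrix $A^-$, indexed by the free items and the single positions, by
$$A^\pm_{ij}=\sum_\chi y_\chi\big(x^{\omega(i,j,\chi)}\pm x^{\omega(j,i,\chi)}\big),\qquad A^\pm_{ip}=\pm A^\pm_{pi}=x^{\omega(i,p)},$$
with all other entries zero. Consider the monomials in which each $y_\chi$ has degree equal to the number of free couples of color $\chi$. In the hafnian $\mathrm{haf}A^+$, these enumerate the edge sets of permutations by cost.

In the Pfaffian $\mathrm{pf}A^-$, each edge set carries the sign of the sequence that lists its oriented edges. Listing the edges in a fixed order of the positions shows that this sign is $\varepsilon_0\,\mathrm{sgn}\,\sigma$, for a fixed $\varepsilon_0=\pm1$. Hence $\frac12(\mathrm{haf}A^+\pm\mathrm{pf}A^-)$ enumerates the edge sets of each parity.

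Substitute $y_\chi=x^{M(n+1)^{\chi-1}}$, where $M$ exceeds every total cost. Pfaffians can be computed in polynomial time. The hafnian of a matrix of univariate polynomials can be computed modulo 4 in time polynomial in its size and degree [13, Theorem 2.1].[^2] So we obtain the enumerator modulo 2. Its lowest odd coefficient with the correct color counts gives the unique optimum's cost. An edge belongs to the optimum exactly when deleting it destroys that coefficient. ∎

[^2]: Extracting a parity class by arithmetic modulo 4 is a known device; see [14].

*Proof of Theorem 2(a).* LDOMD with the squared $L_2$-norm projects $x^t-\eta\ell^t$ onto $\mathrm{conv}(\phi(\mathcal C_U))$ and samples a permutation whose mean representation is the result. With $\eta=D/\sqrt{dT}$, its regret is at most $D\sqrt{dT}$ [1, Theorem 3].

Compute the projection by the Frank–Wolfe method, using Lemma 5 as its oracle. After $N$ steps with oracle error $O(D^2/N)$, the objective gap is $O(D^2/N)$ [15]. The iterate is thus within $O(D/\sqrt N)$ of the projection. It is also an explicit convex combination of permutations, which supplies the decomposition step.

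A projection error $\epsilon$ increases the squared distance to any comparator by at most $2D\epsilon$. It therefore adds at most $TD\epsilon/\eta$ to the regret. Taking $N=(nT)^{O(1)}$, and repeating each oracle call to make failures rare, keeps the total addition below 1. ∎

## 5 Hardness for Large Width

Fix $2\le m\le n$. We show that either $\phi$ encodes formulas on $m$ variables or $\kappa\le m^{O(1)}$. We write $a\ll b$ when $b$ is a sufficiently large fixed power of $a\ge2$. All parameters chosen this way are $m^{O(1)}$.

### 5.1 Available Objectives

If $w^+(\mathbf z)\ne w^-(\mathbf z)$ for some coordinate and some tuple $\mathbf z$, let $Z_0$ be the set of entries of one such tuple. Otherwise let $Z_0=\emptyset$. We use only sets $U$ disjoint from $Z_0$.

A function on $\mathcal C_U$ is *available* if it is an affine combination of functions $w(\sigma(\mathbf i))$, with $w$ a template and with arbitrary coefficients of magnitude $n^{O(1)}$. We call $\phi$ *hard* if, for some $U$, a circuit of size $n^{O(1)}$ maps each 3-CNF formula on $m$ variables to an available $F$ such that $\min F<1$ if the formula is satisfiable, and $\min F>2$ otherwise.

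Any gap of $n^{-O(1)}$ can be put in this form by scaling and rounding. We will often use that a nonzero signed sum of $O(1)$ template values has magnitude at least $n^{-O(1)}$.

**Lemma 6.** *If $\phi$ is hard, then the conclusion of Theorem 2(b) holds for $m$ variables.*

*Proof.* By Lemma 1, $F$ agrees on each parity class with an affine function of $\phi$. If $Z_0=\emptyset$, one affine function serves for both classes. Otherwise the coordinate $w^{\mathrm{sgn}\,\sigma}(\sigma(\mathbf z))$ detects parity on $\mathcal C_U$. We then make two runs, each heavily penalizing one parity.

Label invariance makes $\sum_j\phi_j$ constant. After shifting and scaling, each run therefore minimizes $\ell\cdot\phi$ for a probability vector $\ell$.

Feed the learner independent basis vectors with mean $\ell$. Its expected regret is at least $\sum_t\mathbf E[\ell\cdot\phi(\sigma^t)-\min\ell\cdot\phi]$. By Markov's inequality, with probability at least $0.9$ some play is within $10n^{-b}$ of optimal. Accept if some play lies in $\mathcal C_U$ and has $F<2$. For large $b$, this decides satisfiability with one-sided error at most $0.1$. Repeating and fixing the random bits gives a deterministic circuit.

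If $\phi$ includes the assignment coordinates, add a still larger penalty for $\sigma(p)\ne p$, for each $p\notin U$. A learner on $\mathcal S_n$ then suffices, which proves Corollary 4(2). ∎

**Kernels.** Let $Z\supseteq Z_0$ and $P$ be disjoint sets of positions. For distinct $p,q\in P$, let $H(p,q)$ list all values obtained by filling the arguments of a template with distinct elements of $Z\cup\{p,q\}$. The list is indexed by the template and the pattern of filling. We call $H$ the *kernel over $Z$*.

The vector $H(q,p)$ is a fixed coordinate permutation of $H(p,q)$. For $U\subseteq P$, the coordinates of $H(\sigma(i),\sigma(j))$ are available for distinct $i,j\in U$. So are those of $H(\sigma(i),z)$ for $z\in P\setminus U$.

For disjoint pairs $e=(p,p')$ and $f=(q,q')$, put
$$J(e,f)=H(p,q)-H(p',q)-H(p,q')+H(p',q').$$
The pairs *interact* if $J(e,f)\ne0$, and they then form a *witness*. Interaction is symmetric, and $J$ is additive under concatenating pairs in either argument. On a set of at least four positions with no witness, $H$ is *additive*: $H(p,q)=\alpha(p)+\beta(q)$. Additive matrices are the weak sum matrices of the quadratic assignment literature [16].

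**Parking.** Suppose $O\subseteq U$ is a set of *spots* for which every indicator $\mathbf 1(\sigma(i)=o)$ is available. Let each spot accept some of the items, and give each item a target $\tau_i\in U\setminus O$. If the coordinates of $u(\sigma(i))$ are available, then so is
$$\Psi_0(\sigma)=\sum_{i\in U:\,\sigma(i)\notin O}\|u(\sigma(i))-u(\tau_i)\|^2+\#\{\text{spots that reject their item}\}. \tag{2}$$
Indeed, extend the sum to all of $U$ and expand. The term $\sum_{i\in U}\|u(\sigma(i))\|^2$ is constant, and the indicators correct the contribution of the spots.

### 5.2 Two Hard Configurations

**Lemma 7** (Switches). *Suppose an available function $\Psi$ vanishes on $\mathcal F\subseteq\mathcal C_U$ and is at least $n^{-O(1)}$ elsewhere. Suppose functions $x_a:\mathcal F\to\{-1,0,1\}$ jointly attain every sign vector. Let $\Gamma$ be a graph on their indices such that, for each edge $ab$, the product $x_ax_b$ agrees on $\mathcal F$ with an available function. If $\Gamma$ has average degree at least $\Delta\gg m$, then $\phi$ is hard.*

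*Proof.* Reduce the formula to unweighted Max-Cut on $v=m^{O(1)}$ vertices [17]. Every graph of average degree at least $Cv^2$, for an absolute constant $C$, contains a subdivision of $K_v$ [18]. Fix one in $\Gamma$.

For each edge of the instance, sum $1-x_ax_b$ along its path, except that one path edge contributes $1+x_ax_b$. The minimum over the internal signs is 0 if the ends differ and 2 otherwise. The total is multilinear, so zero values of the $x_a$ do not help. Finally, add a large multiple of $\Psi$. ∎

**Lemma 8** (Many types of couples). *Let $Q\subseteq P$ be a union of $M\gg m$ disjoint unordered couples. Let $G(p,q)$ and $u(p)$ be vector functions on $Q$. Assume that each of their coordinates is a signed sum of $O(1)$ coordinates of $H$, evaluated at their arguments and at fixed positions of $P\setminus Q$. Assume also:*

- *$G(q,p)$ is a fixed coordinate permutation of $G(p,q)$;*
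- *$G(p,q)\ne0$ exactly when $\{p,q\}$ is a couple;*
- *different couples have different types $(G(p,q),u(p),u(q))$, in any orientations.*

*Then $\phi$ is hard.*

*Proof.* Replace each occurrence of a variable by a fresh copy, and link the copies by a cycle of implications [19]. After padding, there are $v=m^{O(1)}$ variables and at most $2v$ clauses, and each literal occurs at most twice.

Give variable $a$ a couple $\{p_a,q_a\}$. From each of $2v$ further couples, take one end as a spot and reserve the other end $z$. The function $G(\cdot,z)$ makes that spot's indicator available. Let $U$ consist of the variable couples and the spots, so $|U|=4v$.

Each literal of variable $a$ gets two items, with targets $p_a$ and $q_a$. Associate the occurrences of a literal with distinct items of that literal. Each clause gets a spot that accepts exactly the items associated with its occurrences. The remaining spots accept every item.

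Put $W_{ij}=G(\tau_i,\tau_j)$ if $i,j$ are the two items of one literal, and $W_{ij}=0$ otherwise. Put $g_i=\|G(p_a,q_a)\|^2$ if $i$ belongs to variable $a$. Define
$$\Psi_1(\sigma)=\sum_{(p,q)}\Big(\|G(p,q)\|^2-2\langle G(p,q),W_{ij}\rangle+g_i\Big).$$
The sum is over both orientations of the variable couples, and $i,j$ are the items at $p,q$. Since $G$ vanishes on all other pairs in $U$,
$$\Psi_1=\text{const}-2\sum_{i\ne j}\langle G(\sigma(i),\sigma(j)),W_{ij}\rangle+\sum_{i:\,\sigma(i)\notin O}g_i,$$
so $\Psi_1$ is available. A summand equals $\|G(p,q)-W_{ij}\|^2$ if $i,j$ belong to one literal, and is positive otherwise. Hence $\Psi_0+\Psi_1$ is either zero or at least $n^{-O(1)}$.

If it is zero, each variable couple holds the two items of a literal whose target couple has the same type. That literal must belong to the couple's own variable, and we declare it false. Every clause spot then holds an item of a true literal, so the formula is satisfied.

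Conversely, take a satisfying assignment. Put the items of false literals on their targets. Give each clause the item of one true occurrence, and put the remaining items on the remaining spots. The penalty is zero. ∎

### 5.3 Pairwise Interactions

A *triangular system of size $K$* is a sequence of disjoint pairs $e_1,f_1,\dots,e_K,f_K$ in $P$ such that $e_a$ interacts with $f_a$, but with no $f_b$ for $b>a$. The next two lemmas show that its presence and its absence can both be exploited. They are proved in Appendix A.

**Lemma 9.** *Let $m\le K\ll N$. If $P$ has no triangular system of size $K$ but contains $N$ disjoint witnesses, then $\phi$ is hard.*

**Lemma 10.** *Let $m,1/\epsilon\ll K$. Suppose $P$ has a triangular system of size $K$. Suppose also that, in some $Y_0\subseteq P$ with $|Y_0|\ge K$, a uniformly random 4-tuple is a witness with probability at least $\epsilon$. Then $\phi$ is hard.*

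**Proposition 11** (Structure of kernels). *If $\phi$ is not hard, then there is $Z'\subseteq P$ with $|Z'|\le m^{O(1)}$ such that either $Z'=P$ or the following holds. There are $z_0,z_1\in Z'$, and disjoint couples in $P\setminus Z'$ with $m^{O(1)}$ colors, such that on $P\setminus Z'$*
$$H(p,q)=H(p,z_0)+H(z_1,q)-H(z_1,z_0)+E(p,q). \tag{3}$$
*Here $E(p,q)=0$ unless $p,q$ form a couple in some order. The color of a couple $(p,q)$ determines $E(p,q)$, $E(q,p)$, and $H(p,z),H(q,z)$ for all $z\in Z'$.*

*Proof.* Take $M$ from Lemma 8, put $\epsilon=1/(200M^2)$, and take $K\gg1/\epsilon$. Say that $H$ is *matched* on a set if it is the sum of an additive function and an *excess* supported on a matching.

*Step 1: $H$ is matched outside $m^{O(1)}$ positions.* If there is no triangular system of size $K$, delete a maximal disjoint family of witnesses. By Lemma 9 this family is small, and $H$ is additive on the rest.

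Otherwise, call a 9-set an *obstruction* if $H$ is not matched on it. Suppose there are $K$ disjoint obstructions. By Lemma 10, the witness density in their union is below $\epsilon$.

Choose distinct obstructions $F_1,\dots,F_{M+2}$ at random, and choose $z_0\in F_{M+1}$ and $z_1\in F_{M+2}$ at random. Define $E$ by (3), so that $E(p,q)=J((p,z_1),(q,z_0))$. At least half of all 4-tuples meet four different obstructions. So the expected number of nonzero entries of $E$ between different sets among $F_1,\dots,F_M$ is at most $81M^2\cdot2\epsilon<1$. Fix a choice with no such entry.

Put $G(p,q)=(E(p,q),E(q,p))$. Since $F_a$ is an obstruction, some $p_a\in F_a$ has two neighbors $q_a,r_a\in F_a$ in the support of $G$. Apply Lemma 8 to the couples $\{p_a,q_a\}$, with $u(p)=(G(p,r_b))_{b\le M}$. The $a$-th block of $u$ is nonzero at $p_a$ and zero on all other couples, so the types differ. Thus $\phi$ is hard, a contradiction.

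Delete a maximal disjoint family of obstructions. If fewer than nine positions remain, delete those too. Now $H$ is matched on every remaining 9-set.

On a set of at least eight positions, the excess is unique. Indeed, the difference $A$ of two excesses is additive and supported on a graph of maximum degree two. Given $p,q$, choose new positions $z\not\sim p$ and $z'\not\sim q,z$ in this graph. Then $A(p,q)=A(p,z)+A(z',q)-A(z',z)=0$.

Exchanging one element at a time shows that all 9-sets containing $p,q$ assign the same excess to $(p,q)$. This global excess is supported on a matching. Subtracting it from $H$ leaves no nonzero second difference, so $H$ is matched.

*Step 2: few colors suffice.* If fewer than nine positions remain, take $Z'=P$. Otherwise choose $z_0,z_1$ not matched to each other, and delete them and their partners. Let $Z'$ be the set of all deleted positions. The excess is now the function $E$ in (3).

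Put $G(p,q)=(E(p,q),E(q,p))$ and $u(p)=(H(p,z))_{z\in Z'}$. Let the couples be the pairs on which $G\ne0$. By Lemma 8 they have fewer than $M$ types, up to orientation. Orient them consistently and color them by type. ∎

### 5.4 Higher-Order Interactions

A *triple witness* consists of three disjoint pairs of positions outside $Z_0$ on which some template has a nonzero third difference. The template's other arguments are filled with further positions, called the *context*. Two triple witnesses are *disjoint* if their sets of six positions are disjoint.

**Lemma 12.** *If $\phi$ is not hard, every disjoint family of triple witnesses has size $m^{O(1)}$.*

*Proof.* Suppose there is a much larger family $(A_a,B_a,C_a)$. Let $g_a$ be the function of three positions obtained by fixing the context of witness $a$. Each context meets at most $k$ witnesses. We can therefore keep a $1/(2k+1)$ fraction so that no kept context meets a kept witness.

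Apply Proposition 11 with $P=\bigcup_a(A_a\cup B_a)$, and with $Z$ consisting of $Z_0$, the contexts and the pairs $C_a$. Discard the witnesses that meet $Z'$. The difference of $g_a(p,q,\cdot)$ over $C_a$ is a linear functional $\lambda_a$ of $H(p,q)$.

Since $\lambda_aJ(A_a,B_a)\ne0$, there are $p_a\in A_a$ and $q_a\in B_a$ with $\lambda_aE(p_a,q_a)\ne0$. These two positions form a couple. Pass to a large index set $I$ on which the vector $E(p_a,q_a)$ is constant. For $a\in I$ and distinct $b,b',b''\in I$,
$$\lambda_aJ\big((p_b,p_{b'}),(q_b,q_{b''})\big)=\lambda_aE(p_b,q_b)\ne0. \tag{4}$$

Apply Proposition 11 again, now with $P=\bigcup_{a\in I}(\{p_a\}\cup C_a)$, and with $Z$ consisting of $Z_0$, the contexts and the positions $q_b$. Choose $a,b,b'$ so that $C_a$, $p_b$ and $p_{b'}$ avoid the new set $Z'$, and no new couple joins $C_a$ to $p_b$ or $p_{b'}$.

Then $(p_b,p_{b'})$ and $C_a$ do not interact in the new kernel. Its coordinates include $g_a(\cdot,q_b,\cdot)$ and $g_a(\cdot,q_{b''},\cdot)$. So the third difference of $g_a$ over $(p_b,p_{b'})$, $(q_b,q_{b''})$ and $C_a$ vanishes. That difference is the left side of (4), a contradiction. ∎

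*Proof of Theorem 2(b).* Suppose $\phi$ is not hard. Let $Z_1$ consist of $Z_0$ and a maximal disjoint family of triple witnesses. If fewer than $k$ positions remain, then $\kappa\le n\le m^{O(1)}$. Otherwise let $R$ be a set of $k$ further positions. Let $H$ be the kernel over $Z_2=Z_1\cup R$, with $P=[n]\setminus Z_2$.

Substitute positions from $Z_2$ into some arguments of a template, leaving a function $g(p_1,\dots,p_l)$ on $P$. Choose distinct $r_1,\dots,r_l\in R$ that were not substituted. Expand $g(p_1,\dots,p_l)$ as the sum of its mixed differences over the pairs $(p_a,r_a)$, based at $(r_1,\dots,r_l)$.

Every difference of order at least three is a signed sum of third differences on pairs outside $Z_1$, so it vanishes. Hence $g$ is a constant plus a linear combination of coordinates of the vectors $H(p_a,p_b)$, including coordinates that depend on only one position.

Apply Proposition 11 and put $Z=Z_2\cup Z'$. Substitute positions from $Z'$ for any of the $p_a$, and use (3) for the others. The result has the form (1), with the required dependence on colors. Thus $\kappa\le m^{C}$ for a constant $C$.

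Take $\delta=1/(C+1)$ and $m=\lfloor\kappa^\delta\rfloor$. If $m<2$ there is nothing to prove. Otherwise $\kappa>m^C$, so $\phi$ is hard and Lemma 6 applies. ∎

## 6 Application to Online Ranking and Pairing

**Example 1** (Assignment and position-based losses). *The Birkhoff polytope, the permutahedron and the position-based losses of [1], with admissible weights, have width 0. So does the representation $\mathbf 1(\sigma(i)=p,\ \mathrm{sgn}\,\sigma=\pm1)$. Assignment losses therefore remain learnable in polynomial time when each trial has separate cost matrices for even and odd permutations.*

**Example 2** (Pairing). *Divide the positions into $n/2$ slots of size two. Let $\phi_{ij}(\sigma)$ indicate that items $i$ and $j$ share a slot. This has width 1. Now multiply the indicator by the number of the slot. Second differences show that, unless almost all positions lie in $Z$, each slot that avoids $Z$ needs its own color. The width is then $\Omega(n)$, so numerical weights alone can change the classification.*

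**Example 3** (Ranking measures). *The pairwise disagreement loss has template $\mathbf 1(p<q)$. With two relevant items, average precision and reciprocal rank have templates that are, up to additive terms, nonzero multiples of $1/\max(p,q)$ and $1/\min(p,q)$. All three have a nonzero second difference whenever $p<q<p'<q'$. Any seven positions contain four with no couple among them, so the width is at least $n-6$. If a measure is truncated at rank $r$, the same argument puts its width between $r-6$ and $r$.*

Hardness was already known for individual measures: through feedback arc set for pairwise disagreement, and in a recent preprint for average precision [20]. Theorem 2 gives one criterion for all admissible measures, in the setting with reserved positions.

## 7 Conclusion

For admissible representations with reserved positions, the width determines the logarithm of the cost of no-regret learning, up to polynomial relations and factors of $\log n$. The lower bound is conditional on the hardness of satisfiability. Two questions remain open. We do not know whether reserved positions can be dispensed with when $\phi$ lacks the assignment coordinates. We also do not determine which representations of unbounded but polylogarithmic width are learnable in polynomial time.

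## A Supplement to Section 5.3 (Pairwise Interactions)

### A.1 Proof of Lemma 9

Choose parameters $K,\Delta\ll s\ll R_2\ll L\ll R_1\ll N$.

**Twin classes.** Start with the set $P$ and repeat the following step. Suppose a pair $e$ interacts with some pair $f$ in the current set, but with none after at most $R_1$ suitable positions are deleted. Then delete $e$, $f$ and those positions. The chosen pairs form a triangular system, so this stops within $K$ rounds, leaving a set $X_0$.

Each pair in $X_0$ now either interacts with no pair in $X_0$, or is *far*: it interacts with a pair in $X_0$ that avoids any prescribed $R_1$ positions. In the first case, call its two positions *twins*. If $p,p'$ and $p',p''$ are twins, then $(p,p'')$ interacts with no pair avoiding $p'$, so it is not far. Twins therefore form equivalence classes.

**Ordering the classes.** Choose disjoint pairs $e_a$ and $f_a=(q_a,q_a')$ in $X_0$ for as long as possible, such that $e_a$ interacts with $f_a$ but with no earlier $f_b$. In reverse order they form a triangular system, so this also stops within $K$ rounds. Delete them to obtain $X$, and put
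$$u(p)=\big(H(p,q_a)-H(p,q_a')\big)_a .$$
Twins have equal values of $u$. A far pair in $X$ with equal values of $u$ would extend the sequence. So $u(p)=u(p')$ exactly when $p,p'$ are twins.

Let $\gamma=\langle\beta,u\rangle$, with $\beta$ uniform in the unit cube. By a union bound, some choice of $\beta$ separates all different classes by at least $n^{-O(1)}$. Fix it, and order the classes by $\gamma$.

**Blocks.** Let $B_1,B_2,\ldots\subseteq X$ be disjoint sets with $\max\gamma(B_j)\le\min\gamma(B_{j+1})$, and let $U$ be their union. The function
$$\Psi(\sigma)=\sum_j j\sum_{i\in B_j}\big(\gamma(i)-\gamma(\sigma(i))\big)$$
is available. By summation by parts, it vanishes exactly when each $\sigma(B_j)$ has as many positions from each class as $B_j$ does. Otherwise it is at least $n^{-O(1)}$.

Each of our blocks will have equally many *low* and *high* positions. Split its items into pairs $(i_a,j_a)$, called switches, and put
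$$x_a=\mathbf 1(\sigma(i_a)\text{ is low})-\mathbf 1(\sigma(j_a)\text{ is low}).$$
Every sign vector is attained with $\Psi=0$. To apply Lemma 7, it suffices to find a graph of average degree at least $\Delta$ whose edges satisfy, whenever $\Psi=0$,
$$J\big((\sigma(i_a),\sigma(j_a)),(\sigma(i_b),\sigma(j_b))\big)=x_ax_bJ_{ab}\quad\text{for a fixed }J_{ab}\ne0. \tag{5}$$

**Case 1: there are at most $L$ classes.** Discard the classes with fewer than $4s$ elements. A witness survives, because fewer than $N$ positions have been deleted in total. Replacing positions one at a time by unused twins shows that $J$ now depends only on the four classes involved.

By telescoping, $J$ is nonzero on some consecutive classes $(A,A')$ and consecutive classes $(B,B')$. Form one block from $s$ positions of $A$ and $s$ positions of $A'$. Form a disjoint block from $B$ and $B'$ in the same way, and merge the two blocks if $A=B$. For each block, interpret low and high as membership in its lower and upper class. Then (5) holds on a copy of $K_{s,s}$.

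**Case 2: there are more than $L$ classes.** Choose one position from each class. Pair the first with the second, the third with the fourth, and so on. This gives a family $\mathcal E$ of far pairs.

Suppose a pair $e\subseteq X$ interacts with at least one and at most $R_2$ members of $\mathcal E$. Choose one such member $f$, and delete $e$ and $f$ from $X$. Delete from $\mathcal E$ every member that meets $e$ or interacts with it. Repeating this builds a triangular system, so it stops within $K$ rounds, with $\mathcal E$ still nonempty.

Now each pair in $X$ interacts with no member of $\mathcal E$, or with more than $R_2$ members. Write $p\equiv p'$ in the first case. As with twins, this is an equivalence relation, and twins are equivalent. A *run* is a maximal union of consecutive equivalent classes.

*Case 2a: there are at least $2s$ runs.* For each $a\le s$, form a pair $e_a$ from a position in the last class of run $2a-1$ and a position in the first class of run $2a$. Discard the at most $2s$ members of $\mathcal E$ that meet these classes. Each $e_a$ still interacts with more than $s$ members.

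Some member interacts with at least $s/K$ of the pairs $e_a$. To see this, repeatedly take an $e_a$ that interacts with no member chosen so far, and choose a member that interacts with it. This is a triangular system in reverse, so fewer than $K$ members cover all the $e_a$.

Set aside a member that interacts with at least $s/K$ of the $e_a$, and repeat until $s$ members have been set aside. Use these members and the $e_a$ as blocks of size two. Each block spans two consecutive classes and no two share a class, so their $\gamma$-ranges are disjoint. Equation (5) holds on their interaction graph, which has average degree at least $s/K\ge\Delta$.

*Case 2b: there are fewer than $2s$ runs.* Call a run *big* if it has at least $s$ positions. The other runs contain fewer than $2s^2$ positions in total. A member of $\mathcal E$ is far, so it interacts with a pair of positions in big runs. Hence some two big runs, with no big run between them, are inequivalent.

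Form a block from the $s$ highest positions of the lower run and the $s$ lowest positions of the upper run. Its $\gamma$-range meets at most $2s+2s^2$ classes. More than $R_2$ members of $\mathcal E$ interact with a fixed low–high pair of this block. Choose $s$ of them that avoid these classes, and use them as blocks of size two.

All the blocks have disjoint $\gamma$-ranges. The low positions of the large block are mutually equivalent, and so are its high positions. Hence (5) holds on a copy of $K_{s,s}$. ∎

### A.2 Proof of Lemma 10

Choose $s$ with $\Delta,1/\epsilon\ll s\ll K$.

**Sampling pairs.** Call $x,y$ *clones* if $H(x,z)=H(y,z)$ for all $z\in P\setminus\{x,y\}$. For every other pair, fix a position $z(x,y)$ at which this fails.

Sample distinct positions $Y=\{p_1,p_1',\dots,p_s,p_s'\}$ from $Y_0$. Let $\Gamma$ be the interaction graph of the pairs $(p_a,p_a')$. Its expected edge density is at least $\epsilon$. The probability that $z(x,y)\in Y$ for some non-clones $x,y\in Y$ is at most $4s^3/(K-2)\le\epsilon/4$. Fix a sample where this does not happen and $\Gamma$ has density at least $\epsilon/2$.

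Let $Z_Y$ be the set of these positions $z(x,y)$, and put $u(p)=(H(p,z))_{z\in Z_Y}$. On $Y$, equality of $u$ is exactly the clone relation, which therefore divides $Y$ into classes.

For distinct $x,y\in Y$, the value $H(x,y)$ depends only on their classes, unless $\{x,y\}$ is itself a class. This follows by replacing one argument at a time by a clone. Delete the at most $s$ edges of $\Gamma$ whose two pairs share a class of size two. The average degree remains at least $\Delta$.

**Finding spots.** Discard from the triangular system every index whose pairs meet $Y\cup Z_Y$. At least $K'\ge K/2$ indices remain. For each remaining $f_b=(q_b,q_b')$, choose a coordinate $h_b$ of $H$ in which $J(e_b,f_b)\ne0$. Put
$$\psi(p)=\big(h_b(p,q_b)-h_b(p,q_b')\big)_b\in\mathbb R^{K'} .$$
The differences of $\psi$ over the pairs $e_a$ are the rows of a triangular matrix. Its determinant has magnitude at least $n^{-O(K')}$, and its singular values are at most $n^{O(1)}$. So its $\lceil K'/2\rceil$-th largest singular value is at least $n^{-O(1)}$.

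Call the positions in the pairs $e_a$ *candidates*. Since $4s<K'/2$, for every subspace of dimension at most $4s$, some candidate $p$ has $\psi(p)$ at distance at least $n^{-O(1)}$ from that subspace.

Choose a set $O$ of $2s$ candidates that maximizes the volume spanned by their vectors $\psi(o)$, after projecting orthogonally to $\psi(Y)$. This is the determinant argument used for barycentric spanners [21]. The maximum is positive. By exchanging one element, each $\psi(o)$ is a farthest candidate vector from $\mathrm{span}\,\psi(Y\cup O\setminus\{o\})$.

Hence a linear functional of norm $n^{O(1)}$ equals 1 at $\psi(o)$ and vanishes on that span. With $U=Y\cup O$, the indicator of every spot is therefore available.

**Building switches.** Write $O=\{o_1,o_1',\dots,o_s,o_s'\}$, and name the $4s$ items $i_a,i_a',j_a,j_a'$. The items $i_a,j_a$ have target $p_a$, and $i_a',j_a'$ have target $p_a'$. Spot $o_a$ accepts only $i_a,i_a'$, and spot $o_a'$ accepts only $j_a,j_a'$. Let $\mathcal F$ be the zero set of the penalty (2).

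On $\mathcal F$, one of $i_a,i_a'$ is at $o_a$. The other is at a position $y_a\in Y$ that lies in the class of its target. Put $x_a=2\cdot\mathbf 1(\sigma(i_a')=o_a)-1$, which is available. Every sign vector is attained: place either $i_a,j_a'$ or $i_a',j_a$ on their targets, and put the other two items on their spots.

For an edge $ab$ of $\Gamma$, the following sum has available coordinates:
$$\sum_{i\in\{i_a,i_a'\}}\ \sum_{j\in\{i_b,i_b'\}}H(\sigma(i),\sigma(j))=H(y_a,y_b)+H(y_a,o_b)+H(o_a,y_b)+H(o_a,o_b).$$
On $\mathcal F$ it depends only on $(x_a,x_b)\in\{\pm1\}^2$. Its coefficient of $x_ax_b$ is $\frac14J((p_a,p_a'),(p_b,p_b'))\ne0$. Take a nonzero coordinate, subtract the terms that are affine in $x_a$ and $x_b$, and rescale. This shows that $x_ax_b$ agrees on $\mathcal F$ with an available function, so Lemma 7 applies. ∎
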